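# Symmetries and Samples: Complete Extraction of Causal Kernels from One Realization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rabel and Runge identify the kernel of a causal structure that repeats inside a non-IID system, provided its copies are backdoor-free. Their theorem concerns the distribution of each copy, but each copy is observed only once. We weaken the graphical hypothesis to the absence of hedges in an augmented graph. Under support conditions, we strengthen the conclusion to almost sure recovery from a single realization, without stationarity or mixing. For finite observed alphabets the new criterion is also necessary, and we determine the minimax squared error for every local structure. From $n$ copies it has order $1$, $1/\alpha^*$ or $1/n$. Here $\alpha^*$ is the fractional clique cover number of the graph recording which copies influence each other in both directions. Two graphical tests decide which case holds.

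## 1 Introduction

A system observed only once can still be studied statistically if parts of it repeat. Rabel and Runge [1] build a causal formalism on this idea. A small causal graph is embedded many times into a large one. Its *inner* nodes have the same mechanisms in every copy, while its *outer* nodes receive inputs from the rest of the system.

Their extraction theorem [1, Thm. 1] treats copies in which no latent node has a backdoor path to an outer node. It factors the kernel of the small graph into conditional distributions shared by all copies. Their identification of queries [1, Thm. 2] starts from these kernels.

This leaves three questions. Is backdoor-freeness needed? Does the one available realization determine the kernel? How many copies does that take?

### 1.1 Repetition without Independence

Shared conditional distributions need not be visible in empirical frequencies.

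**Example 1.1 (Pooling Fails).** Take copies of $x\to y\leftarrow u$, where the latent $u_j$ are independent fair signs. Divide the copies into blocks, each much larger than all earlier blocks together. Put
$$x_j=\zeta_j\prod_{k\ne j}u_k,\qquad y_j=\zeta'_ju_j.$$
The product runs over the block of $j$, and $\zeta_j,\zeta_j'$ are independent signs of mean $1/2$. The family is backdoor-free, every pair $(x_j,y_j)$ is uniform, and $x$ has no effect on $y$.

However, $x_jy_j=\zeta_j\zeta'_jS$, where $S$ is the product of all latents in the block. At the end of each block, the pooled estimate of $\mathbb E[y\mid \mathrm{do}(x=1)]=0$ is therefore close to $\pm1/4$.

Conversely, some backdoors are harmless.

**Example 1.2 (Drifting Frontdoor).** Take copies of $x\to z\to y\leftarrow u$, with $u$ latent. Let $x_j$ depend on $u_j$, and possibly on other copies, through a mechanism that differs for every $j$. Then $x$ cannot be an inner node, so no backdoor-free family has $y$ as an inner node. Our results recover the effect of $x$ on $y$ at rate $n^{-1/2}$.

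### 1.2 Contributions and Content

**The main contribution is an extraction theorem for a single realization, with a necessary and sufficient graphical condition and optimal rates.**

- Theorem 1 recovers the kernel almost surely, on standard Borel spaces. It covers backdoor-free families and, given positive densities, the larger class of *hedge-free* families. A hedge makes recovery impossible in general.
- Theorem 2 gives the minimax risk up to constants, for finite observed alphabets. It covers every local structure and every pattern of mutual influence between copies. Latent state spaces are unrestricted.

Models are defined in §2, graphical tools in §3, and extraction is treated in §4. All proofs are in the appendix.

Necessity refers to the information used in [1, Thm. 1]: the local graph, its latent set and its ancestral structure. A particular system may have further symmetries that identify more. We do *not* settle the completeness conjectures of [1], which concern a different notion of identifiability.

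### 1.3 Related Literature

The closest work is [1], which leaves estimation aside. Our graphical operations are those of Tian and Pearl [2]. Their completeness for IID data was shown in [3, 4], and we take hedges and their parity counterexamples from [3]. It is known that changing mechanisms act like a common confounder [5] and that invariant conditionals survive pooling of distributions [6].

Existing estimators for a single network restrict the dependence between units, impose Markov random field structure, or specify an outcome model [7–10]. Here the mechanisms outside the inner nodes need not repeat, and they may have arbitrarily many parents.

Fractional covers give concentration bounds for dependency graphs [11], and Wang, Guo and Ramon weight networked examples by fractional matchings [12]. Those bounds count a single effective sample once all copies share an ancestor, as in a time series. Our bound is affected only by mutual influence.

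Several techniques are borrowed. The variance argument follows the variance-drop lemma of Madiman and Barron [13]. Sums over cliques and fractional clique covers are standard strategies in guessing games [14]. The frequency condition in §4.1 is Hanneke's [15], and the support-function argument in §C.2 follows Blackwell's approachability theory [16].

## 2 Models and Observations

We restate the parts of [1] that we need. The group actions of [1] are one source of repeated structure, but our proofs use only the repetition itself.

### 2.1 Model

**Definition 2.1 (Model).** A model has a DAG on a countable set $I$, called the $I$-graph, in which each node has finitely many ancestors. Each node $i$ has a probability kernel $f_i$ from the values of its parents to its own value. All value spaces are standard Borel. We realize the model as $V_i=F_i(V_{\mathrm{Pa}(i)},\eta_i)$, with independent uniform noises $\eta_i$. Every node counts as its own ancestor.

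**Definition 2.2 (Local Graph).** A local graph $\mathcal G$ is a DAG with $d$ nodes, divided into outer nodes $X$, observed inner nodes $O\neq\emptyset$, and latent inner nodes $L$. Outer nodes have no parents. Each inner node $v$ has a kernel $\mu^v$.

The *visible* nodes are $W=X\cup O$, with joint value space $\mathcal Z$. The *structured kernel* $\mu=\mu(\mathcal G,L)$ maps a value of $X$ to the law of $O$ obtained by running the inner kernels and marginalizing $L$.

### 2.2 Families of Embeddings

**Definition 2.3 (Family).** An embedding is an injection $\psi$ of the nodes of $\mathcal G$ into $I$ that preserves value spaces. For every inner $v$, it maps the parents of $v$ onto those of $\psi(v)$, and $f_{\psi(v)}=\mu^v$ with matching arguments.

A family is a finite or infinite sequence $(\psi_j)$ of embeddings such that $j\mapsto\psi_j(v)$ is injective for each inner $v$. Copies may overlap. We write
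$$Z_j=(V_{\psi_j(v)})_{v\in W},\qquad B_j=\psi_j(O\cup L),\qquad U_j=\mathrm{Anc}\big(\psi_j(W\cup L)\big).$$
The data are one realization of $(Z_j)$.

**Definition 2.4 (Decoration).** An ancestral structure $\mathcal A$ is a set of edges $v\rightsquigarrow x$ from inner to outer nodes such that $\mathcal G\cup\mathcal A$ is acyclic. It is *valid* for a family if it contains $v\rightsquigarrow x$ whenever, for some $j$, a directed path leads from $\psi_j(v)$ to $\psi_j(x)$ without meeting $B_j$ again.

We call $(\mathcal G,L,\mathcal A)$ a decoration. It is *backdoor-free* if no edge of $\mathcal A$ starts in $L$.

## 3 Structured Kernels

Fix a decoration and a topological order $<$ of $\mathcal G\cup\mathcal A$. We write $Pg$ for $\int g\,dP$.

### 3.1 The Augmented Graph

Seen from one copy, the rest of the system acts as a single hidden cause of the outer nodes.

**Definition 3.1 (Admissible Laws).** Obtain $\mathcal G^+$ from $\mathcal G\cup\mathcal A$ by adding a hidden root $e$ with an edge to each outer node. Let $\mathcal P$ be the set of laws of $W$ in models on $\mathcal G^+$ with the given inner kernels and arbitrary kernels at $e$ and $X$.

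The set $\mathcal P$ is convex, because $e$ can carry a mixture label.

**Lemma 3.2 (Freezing).** *Let $\mathcal A$ be valid, and let $R_j$ be the conditional law of $Z_j$ given $\eta_{I\setminus B_j}$. Then $R_j\in\mathcal P$. Both $Z_j$ and $R_j$ are functions of $\eta_{U_j}$.*

A *hidden path* is a nontrivial directed path in $\mathcal G^+$ with all interior nodes in $L\cup\{e\}$. The latent projection $\mathcal M$ is the mixed graph on $W$ with the following edges:

- $a\to b$, if a hidden path leads from $a$ to $b$;
- $a\leftrightarrow b$, if hidden paths lead to both from one node of $L\cup\{e\}$.

*Districts* are connected components under bidirected edges. The districts of the induced subgraph $\mathcal M[O]$ are the *c-components* of $(\mathcal G,L)$.

**Definition 3.3 (Hedges and Exposed Pairs).** A *hedge* is a set $F\subset W$ that strictly contains a c-component $C$, such that $\mathcal M[F]$ has one district and every node of $F$ is an ancestor of $C$ in $\mathcal M[F]$.

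A pair $(u,x)\in L\times X$ is *exposed* if hidden paths lead from $u$ and from $x$ into the same c-component, and $u$ is not a descendant of $x$ in $\mathcal G$. This does not depend on $\mathcal A$.

**Lemma 3.4.** *A decoration is hedge-free if it is backdoor-free, or if it has no exposed pair.*

Example 1.1 is hedge-free and has an exposed pair. Adding $u\rightsquigarrow x$ to it creates a hedge. Example 1.2 has a backdoor but no exposed pair.

### 3.2 Graphical Operations

The next lemma is the content of [1, Thm. 1], in the form we use.

**Lemma 3.5 (Atoms).** *For a backdoor-free decoration there are kernels $A^v$, $v\in O$, with $\mu=\bigotimes_{v\in O}A^v$. Under every $P\in\mathcal P$, the kernel $A^v$ is a conditional law of $v$ given $W_{<v}$.*

With backdoors, extraction requires reweighting, so we need densities.

**Assumption 3.6 (Positive Densities).** There are probability measures $\lambda_v$, $v\in W$, with product $\lambda$, such that each $\mu^v$ with $v\in O$ has a jointly measurable density $m_v>0$ with respect to $\lambda_v$. On finite alphabets we take $\lambda_v$ uniform.

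**Definition 3.7 (Extraction Functional).** Let $\Pi$ be a probability measure equivalent to $\lambda$. For each c-component $C$, start from $S=W$ and $\Pi^W=\Pi$. Alternate the following steps, each replacing $S$ by $T$, until neither shrinks $S$.

1. Let $T$ be the ancestors of $C$ in $\mathcal M[S]$. Obtain $\Pi^T$ from $\Pi^S$ by redrawing each coordinate $v\in S\setminus T$ independently from $\lambda_v$.
2. Let $T$ be the district of $\mathcal M[S]$ containing $C$. Factor the density of $\Pi^S$ as $\prod_{v\in W}p(z_v\mid z_{<v})$. If $T$ meets $X$, delete the factors with $v\in S\setminus T$. Otherwise keep only those with $v\in T$. The result is the density of $\Pi^T$.

Both steps return probability measures equivalent to $\lambda$. The final set is $C$ or a hedge. For a hedge-free decoration put $\Phi(\Pi)=\prod_C d\Pi^C/d\lambda$.

**Lemma 3.8 (Soundness).** *Suppose the decoration is hedge-free and Assumption 3.6 holds. For every $P\in\mathcal P$ equivalent to $\lambda$, the function $\Phi(P)$ equals the density of $\mu$, $\lambda$-almost everywhere.*

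We abbreviate this conclusion as $\Phi(P)=\mu$.

## 4 Extraction from Data

### 4.1 Recovery from One Realization

Example 1.1 shows that the empirical law $\hat P_n=\frac1n\sum_{j\le n}\delta_{Z_j}$ need not approach $\mathcal P$. We average it over widely separated sample sizes.

**Definition 4.1 (Separated Averages).** Put $n_0=0$ and $\bar U_m=\bigcup_{j\le n_m}U_j$. Choose integers $n_m>\max\{n_{m-1},\,md\,|\bar U_{m-1}|\}$, and define
$$\tilde P_M=\frac1M\sum_{m=1}^M\hat P_{n_m}.$$

This choice requires only upper bounds on the numbers of ancestors.

Every standard Borel space carries a compact metrizable topology with the same Borel sets. Fix one for each visible node. Then $(\tilde P_M)$ has weak limit points. We assume no continuity of the kernels.

**Assumption 4.2 (Frequencies).** For every sequence of Borel sets $S_k\downarrow\emptyset$ in $\mathcal Z$, almost surely $\lim_k\limsup_n\hat P_n(S_k)=0$.

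This is equivalent to Condition 1 of [15], which is necessary for universal inductive learning of measurable functions, even without noise. It holds for all stationary sequences, and it is automatic for finite alphabets.

For converses and rates we use the following class.

**Definition 4.3 (Positive Families).** Let each visible alphabet have between $2$ and $\ell$ symbols, and fix $0<\varepsilon\le1/(4\ell)$. A model with a family is *$\varepsilon$-positive* if:

- $j\mapsto\psi_j(x)$ is injective for each outer $x$;
- each mechanism at a visible node of a copy gives each symbol probability at least $\varepsilon$, for all parent values.

**Theorem 1.** *Let $\mathcal A$ be valid for an infinite family satisfying Assumption 4.2. Almost surely, the following hold for every weak limit point $\Pi$ of $(\tilde P_M)$.*

*(a) If the decoration is backdoor-free, each $A^v$ is a conditional law of $v$ given $W_{<v}$ under $\Pi$.*

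*(b) If the decoration is hedge-free, Assumption 3.6 holds, and $\Pi$ is equivalent to $\lambda$, then $\Phi(\Pi)=\mu$.*

*For finite visible alphabets the criterion is exact.*

*(c) If the decoration is hedge-free, then $\Phi(\tilde P_M)\to\mu$ almost surely in every $\varepsilon$-positive model. If it has a hedge, there are two $\varepsilon$-positive models with the same $I$-graph and infinite family, with $\mathcal A$ valid, that have the same law of $(Z_j)_j$ and different $\mu$.*

Thus $\Pi$, which is computed from one realization, plays the role of the observational distribution in IID theory. Part (a) determines the atoms $\Pi$-almost everywhere, which is the usual restriction to observed support.

### 4.2 Effective Sample Size

**Definition 4.4 (Interlacing).** Distinct copies $j,k$ are *interlaced* if $B_j\cap U_k\neq\emptyset$ and $B_k\cap U_j\neq\emptyset$. These pairs are the edges of the *interlacing graph*. For a graph $H$ on $\{1,\dots,n\}$, let
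$$\alpha^*(H)=\max\Big\{\sum_jw_j:\ w_j\ge0,\ \sum_{j\in K}w_j\le1\text{ for every clique }K\text{ of }H\Big\}.$$
By linear programming duality, this is the fractional clique cover number of $H$.

**Definition 4.5 (Minimax Risk).** For a fixed decoration, put
$$\mathcal R(H)=\inf_{\hat\mu}\ \sup\ \mathbb E\|\hat\mu-\mu\|_\infty^2,$$
viewing kernels as tables of probabilities. The supremum is over $\varepsilon$-positive models with $n$ copies, with $\mathcal A$ valid and interlacing graph contained in $H$. The estimator sees $Z_1,\dots,Z_n$, the $I$-graph and the embeddings.

**Theorem 2.** *For every decoration, every $n\geq1$ and every graph $H$ on $n$ vertices,*
$$\mathcal R(H)\asymp\begin{cases}1&\text{if there is a hedge,}\\ 1/\alpha^*(H)&\text{if there is an exposed pair but no hedge,}\\ 1/n&\text{if there is no exposed pair.}\end{cases}$$
*The constants depend only on $\mathcal G$, $\ell$ and $\varepsilon$. In the second case, the lower bound holds already for families for which $\mathcal A=\emptyset$ is valid.*

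In the second case, the rate is attained by applying $\Phi$ to the empirical law weighted by a maximizer $w$ in Definition 4.4.

**Example 4.6 (Time Series).** Suppose edges never point backward in time and copy $j$ lies in the time window $[j,j+\tau]$. Cliques then have at most $\tau+1$ elements, so $\alpha^*\ge n/(\tau+1)$. Every hedge-free kernel is estimable with squared error $O((\tau+1)/n)$. The rest of the system may be non-stationary and have unbounded memory.

**Example 4.7 (Blocks).** If $H$ consists of $b$ disjoint cliques, then $\alpha^*(H)=b$, whatever their sizes. So the hypothesis of [1, Thm. 1] implies no rate in terms of the number of copies, even for positive binary observations.

### 4.3 Extension: Multi-Level Families and Queries

The multi-level version of [1] allows finitely many *pinned* nodes, shared by all copies. Condition on the noises of their finitely many ancestors, and discard the finitely many copies with an inner node among those ancestors. This gives a model as above, with the pinned values inserted into the inner kernels. Theorem 1 applies with its assumptions read in that conditional model.

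The queries of [1, Thm. 2] are computed from extracted kernels by finitely many products, marginalizations and conditionings. On finite alphabets this computation is Lipschitz wherever the conditioning probabilities are bounded away from zero. Such queries inherit almost sure recovery, and their squared error is at most a constant times the sum of the squared errors of their inputs.

## 5 Conclusion

A repeated causal structure can be extracted from one realization, whatever system surrounds it, exactly when its decoration has no hedge. Without exposed pairs, the effective sample size is proportional to the number of copies. With an exposed pair, copies can confound one another even though none is confounded on its own, and the worst-case effective sample size is $\alpha^*(H)$. Rates for continuous observations, and the gain from further symmetries of a given system, remain open here.

## Reading Guide

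Appendix A proves the lemmas of §3, Appendix B proves Theorem 1, and Appendix C proves Theorem 2. The main new construction is the lower bound in §C.3. It can be read on its own after the conventions at the start of §B.3.

## A Details on Structured Kernels

### A.1 Results on the Augmented Graph

*Proof of Lemma 3.2.* Expand the structural equation of $\psi_j(x)$ backward, stopping at nodes of $B_j$. By validity, this expresses $V_{\psi_j(x)}$ as a function of $\eta_{I\setminus B_j}$ and of the $V_{\psi_j(v)}$ with $v\rightsquigarrow x$.

Fix $\eta_{I\setminus B_j}$. The inner noises remain independent and uniform. The copy is therefore a model on $\mathcal G^+$ with the given inner kernels and deterministic outer mechanisms, so $R_j\in\mathcal P$.

Finally, $Z_j$ depends only on $\eta_{U_j}$, and $R_j$ is obtained by integrating out $\eta_{B_j}$. ∎

*Proof of Lemma 3.4.* A hedge $F$ contains an outer node, since c-components are maximal districts in $O$. Without backdoors, no bidirected edge joins $O$ to $X$, so there is no hedge.

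For the second claim, let $F$ be a hedge and $x$ its last outer node. Since $x$ is an ancestor of $C$ in $\mathcal M[F]$, it has a child $o\in F$. This child is inner.

Follow a bidirected path in $F$ from $o$ to $x$. Let $x'$ be its first outer node and $o'$ the preceding node. Then $o$ and $o'$ lie in one c-component. The edge $o'\leftrightarrow x'$ comes from some $u\in L$, because $e$ has only outer children. Now $u<x'\le x$, so $u$ is not a descendant of $x$. Hence $(u,x)$ is exposed. ∎

*Proof of Lemma 3.5.* Traverse the local nodes in order, maintaining a kernel $\pi$ from the visible nodes seen so far to the nodes of $L$ seen so far:

- At $u\in L$, replace $\pi$ by $\pi\otimes\mu^u$.
- At an outer node, leave $\pi$ unchanged.
- At $v\in O$, disintegrate $\pi\otimes\mu^v=A^v\otimes\pi'$, up to the order of coordinates, and replace $\pi$ by $\pi'$.

Jointly measurable disintegrations of kernels exist on standard Borel spaces. The construction involves only the inner kernels.

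By induction, in every model of Definition 3.1, $\pi$ is the conditional law of the latents seen so far given $e$ and the visible nodes seen so far. At an outer node this uses that it has no parent in $L$. Hence $A^v$ is the claimed conditional law. Taking constant outer mechanisms gives $\mu=\bigotimes_vA^v$. ∎

### A.2 Graphical Operations

We verify the rules of [2] without assuming densities at outer nodes.

Fix a model representing $P\in\mathcal P$. For $S\subset W$, let $P^S$ be the visible law after each mechanism at $v\in W\setminus S$ is replaced by $\lambda_v$. For $D\subset O$ define
$$q_D(z)=\int\prod_{v\in D}m_v(z_v\mid\mathrm{pa}_v)\ \bigotimes_{u\in L}\mu^u(dl_u\mid\mathrm{pa}_u),$$
with visible arguments held at $z$.

Let $L_D$ be the latents with a hidden path to $D$. This set contains the latent parents of its elements, and all other latents integrate out of $q_D$. The sets $L_C$ of distinct c-components are disjoint. So the density of $\mu$ is $q_O=\prod_Cq_C$. Also $P^D=q_D\lambda$.

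For $v\in D$, put $a^D_v=q_{D_{\le v}}/q_{D_{<v}}$ where both terms are finite, and $a^D_v=1$ elsewhere. This function depends only on $z_{\le v}$. Since $\int q_{D_{\le v}}\,d\lambda_v=q_{D_{<v}}$, it is a strictly positive probability density in $z_v$. It does not depend on $P$.

**Lemma A.1.** *(i) If $T\subset S$ is closed under parents in $\mathcal M[S]$, then $P^T$ arises from $P^S$ by redrawing the coordinates in $S\setminus T$ independently from their reference measures.*

*(ii) Let $D\subset O$ be a union of districts of $\mathcal M[S]$. For $v\in D$, the function $a_v^D$ is a conditional density of $v$ given $W_{<v}$ under $P^S$. Moreover,*
$$P^S=\Big(\prod_{v\in D}a^D_v\Big)P^{S\setminus D}.$$

*Proof.* (i) In the models defining $P^S$ and $P^T$, no node of $S\setminus T$ is an ancestor of $T\cup(W\setminus S)$. The latter coordinates therefore have the same law in both. Under $P^T$ they are independent of the fresh draws at $S\setminus T$.

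(ii) Including hidden nodes, the law defining $P^S$ has density $\prod_{v\in D}m_v$ with respect to the law defining $P^{S\setminus D}$.

No node of $L_D$ has a hidden path to $S\setminus D$. So in the second model, $L_D$ has no visible descendants and can be drawn after all visible nodes. Integrating it out gives $P^S=q_DP^{S\setminus D}$.

The same identity holds for $(S_{\le v},D_{\le v})$ and for $(S_{<v},D_{<v})$. For $v\in D$ we have $S_{\le v}\setminus D=S_{<v}\setminus D$, and hence $P^{S_{\le v}}=a^D_vP^{S_{<v}}$.

Under $P^{S_{<v}}$, the coordinate $v$ has law $\lambda_v$ independently of $W_{<v}$. The laws $P^{S_{\le v}}$ and $P^S$ agree on $W_{\le v}$. This gives the conditional density.

Each $q_{D_{\le v}}$ integrates to one under $P^{S\setminus D}$ and is thus almost surely finite. So the product of the $a^D_v$ telescopes to $q_D$. ∎

*Proof of Lemma 3.8.* We check that each step of Definition 3.7 maps $P^S$ to $P^T$. For step 1 this is Lemma A.1(i).

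In step 2, suppose $T$ meets $X$. Then $T$ contains all of $S\cap X$, since outer nodes share the parent $e$. Apply Lemma A.1(ii) to $D=S\setminus T$. If instead $T\subset O$, apply it to $D=T$ and use $P^T=q_T\lambda$.

Without hedges the procedure ends at $P^C=q_C\lambda$. Thus $\Phi(P)=q_O$. ∎

## B Details on Extraction from One Realization

For bounded Borel $g$ on $\mathcal Z$, put $D_j(g)=g(Z_j)-R_jg$. By Lemma 3.2,
$$D_j(g)\text{ is a function of }\eta_{U_j},\qquad \mathbb E[D_j(g)\mid\eta_{I\setminus B_j}]=0.\tag{1}$$

### B.1 Limits of Separated Averages

Define
$$\bar R_M=\frac1M\sum_{m\le M}\frac1{n_m}\sum_{j\le n_m}R_j.$$
By convexity, $\bar R_M\in\mathcal P$.

**Lemma B.1.** *Fix a bounded Borel function $g$. Outside a null set depending only on $g$, we have $\bar R_Mg\to\Pi g$ along every subsequence on which $\tilde P_M$ converges weakly to some $\Pi$.*

*Proof.* **Step 1: $\tilde P_Mg-\bar R_Mg\to0$.** Put
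$$\xi_m=\frac1{n_m}\sum_{j\le n_m:\ B_j\cap\bar U_{m-1}=\emptyset}D_j(g).$$
By (1), the $\xi_m$ are bounded martingale differences for the filtration $\sigma(\eta_{\bar U_m})$. Their averages tend to zero almost surely.

Each node lies in at most $d$ of the sets $B_j$. Hence $\xi_m$ omits at most $d|\bar U_{m-1}|\le n_m/m$ indices, which contribute at most $2\|g\|_\infty/m$. This proves the step.

**Step 2: $\tilde P_Mg\to\Pi g$.** Let $\mathcal H$ be the class of bounded Borel functions for which this holds almost surely, simultaneously along all weakly convergent subsequences. It contains the continuous functions.

Suppose $g_k\in\mathcal H$, $|g_k|\le c$ and $g_k\to g$ pointwise. For rational $\delta>0$, the sets $S_k=\{\sup_{i\ge k}|g_i-g|>\delta\}$ decrease to $\emptyset$. Almost surely, along each convergent subsequence,
$$\limsup|\tilde P_Mg-\Pi g|\le\delta+2c\limsup_n\hat P_n(S_k)+\Pi|g_k-g|.$$
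Let $k\to\infty$, using Assumption 4.2 and dominated convergence. Then let $\delta\to0$. This shows $g\in\mathcal H$.

On a metric space, a class that contains the bounded continuous functions and is closed under bounded pointwise limits contains all bounded Borel functions. ∎

### B.2 Recovery

*Proof of Theorem 1(a).* For a bounded function $g$ of $z_{\le v}$, put
$$\tilde g=g-\int g\,A^v(dz_v\mid z_{<v}).$$
Lemma 3.5 gives $\bar R_M\tilde g=0$, so Lemma B.1 gives $\Pi\tilde g=0$. Let $g$ range over the indicators of a countable generating algebra. ∎

*Proof of Theorem 1(b).* Consider subsequences whose limit $\Pi$ is equivalent to $\lambda$. We show by induction along Definition 3.7 that $\bar R^S_Mg\to\Pi^Sg$ for each fixed bounded $g$, in the sense of Lemma B.1. Here $\bar R_M^S$ is defined as in §A.2, and $\Pi^S$ by the procedure. The case $S=W$ is Lemma B.1.

For step 1, apply the induction hypothesis to $\int g\,d\lambda_{S\setminus T}$ and use Lemma A.1(i).

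For step 2, put $D=S\setminus T$ if $T$ meets $X$, and $D=T$ otherwise. By Lemma A.1(ii), all $\bar R_M^S$ have the same conditional densities $a_v^D$ for $v\in D$. The argument for part (a) shows that $\Pi^S$ has them too.

If $T\subset O$, it follows that $\Pi^T=q_T\lambda=\bar R_M^T$.

Otherwise, put $r=1/\prod_{v\in D}a_v^D$, which is a fixed function. Then $\bar R_M^T=r\bar R_M^S$ and $\Pi^T=r\Pi^S$, and all of these are probability measures. For $0\le g\le1$, the induction hypothesis and monotone convergence give
$$\liminf\bar R_M^Tg\ \ge\ \sup_{k\in\mathbb N}\Pi^S\big(g\min(r,k)\big)=\Pi^Tg.$$
Applying this also to $1-g$ gives convergence.

Each claim used only countably many test functions, so the exceptional set is null. At the end, $\Pi^C=q_C\lambda$ for every $C$, and $\Phi(\Pi)=\mu$. ∎

*Proof of the first half of Theorem 1(c).* Put $\beta=\varepsilon^{|W|}$. At each visible node of a copy, realize the mechanism so that each symbol is forced by a noise interval of length $\varepsilon$. This choice does not affect the law of the data.

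Fix $z\in\mathcal Z$, and let $J_j$ indicate that the noises at $\psi_j(W)$ force the value $z$. Then
$$J_j\le\mathbf 1[Z_j=z],\qquad\mathbb EJ_j=\beta.\tag{2}$$
By injectivity, $J_j$ shares noises with at most $d^2$ of these indicators, including itself. So the indicators split into finitely many IID classes, and the strong law gives $\liminf_n\hat P_n(z)\ge\beta$.

Every limit point of $(\tilde P_M)$ is therefore a positive table. Since $\Phi$ is continuous at positive tables, part (b) gives the claim. ∎

### B.3 Hedges

**Conventions for counterexamples.** We describe visible variables by signs. To use a given alphabet, split it into two nonempty parts and draw a uniform symbol from the part selected by the sign. All our sign probabilities lie in $[1/4,3/4]$, so the models are $\varepsilon$-positive.

Each hidden node stores its own random variables and the values of its parents. Information is thus passed along every hidden path. Visible nodes that are not mentioned are independent fair signs.

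*Proof of the second half of Theorem 1(c).* This is the construction of [3] with added noise. Take IID copies of a model on $\mathcal G^+$, so that $\mathcal A$ is valid. Let $F\supsetneq C$ be a hedge.

Choose a bidirected spanning tree of $F$. For each tree edge, generate an independent fair sign at a hidden node that witnesses the edge. Let every node of $F\setminus C$ select one child in $\mathcal M[F]$.

In the first model, each $v\in F$ is the product of its incident tree signs, the nodes that selected it, and an independent sign of mean $\rho=1/2$. Write $t_v$ for the product of its tree signs and $p_v(z)$ for the product of the nodes that selected it. The density of $P^S$ relative to fair signs is
$$\mathbb E_t\prod_{v\in S\cap F}\big(1+\rho\,z_v\,p_v(z)\,t_v\big).$$

Expand the product. The term of a subset of $F$ survives only if no tree edge leaves that subset, that is, only for $\emptyset$ and $F$. Hence the observed density is $1+\rho^{|F|}\prod_{v\in C}z_v$, whereas $q_C=1$.

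In the second model, use a spanning tree of $C$ alone, no selections, and noise mean $\rho^{|F|/|C|}$ at the nodes of $C$. The same expansion gives the same observed density, but now $q_C=1+\rho^{|F|}\prod_{v\in C}z_v$.

By Lemma A.1(ii) with $S=O$, the kernel $\mu$ determines $q_C$. So the two kernels differ. ∎

## C Details on Minimax Rates

Constants depend only on $\mathcal G$, $\ell$ and $\varepsilon$. Distances between laws on $\mathcal Z$ are in $\ell_1$. We clip estimated probabilities to $[0,1]$ and set them to zero when $\Phi$ is undefined.

**Lemma C.1 (Plug-In).** *Consider an $\varepsilon$-positive family and deterministic weights $w_j\in[0,1]$ with sum $s>0$. Put $\hat P=s^{-1}\sum_jw_j\delta_{Z_j}$. Let $\mathcal P$ and $\Phi$ belong to any hedge-free ancestral structure, valid or not. If $\mathbb E\,\mathrm{dist}(\hat P,\mathcal P)^2=O(1/s)$, then $\mathbb E\|\Phi(\hat P)-\mu\|_\infty^2=O(1/s)$.*

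*Proof.* The indicators in (2) satisfy $\mathrm{Var}(\sum_jw_jJ_j)\le d^2s$. By the Chebyshev and Markov inequalities, outside an event of probability $O(1/s)$, all entries of $\hat P$ are at least $\beta/2$ and $\mathrm{dist}(\hat P,\mathcal P)\le\beta/4$.

In that case, a nearest point $R$ of the closure of $\mathcal P$ has entries at least $\beta/4$. Lemma 3.8 and continuity give $\Phi(R)=\mu$.

On the compact convex set of laws with entries at least $\beta/4$, the map $\Phi$ is rational with nonvanishing denominators, and hence Lipschitz. On the exceptional event the error is at most one. ∎

### C.1 Upper Bound without Hedges

**Lemma C.2 (Clique Variance Bound).** *If $w$ is feasible in Definition 4.4, then*
$$\mathbb E\Big(\sum_jw_jD_j(g)\Big)^2\le\sum_jw_j\,\mathbb ED_j(g)^2.$$

*Proof.* Let $\mathsf E_i$ integrate out $\eta_i$. For subsets $S$ of the finite set $\bigcup_jU_j$, consider the Hoeffding projections
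$$Q_S=\prod_{i\in S}(1-\mathsf E_i)\prod_{i\notin S}\mathsf E_i.$$
They are mutually orthogonal and sum to the identity.

By (1), $Q_SD_j=0$ unless $j$ belongs to
$$K_S=\{j:\ S\subset U_j,\ S\cap B_j\neq\emptyset\}.$$
For $j,k\in K_S$ we have $B_j\cap U_k\supset B_j\cap S\ne\emptyset$, and symmetrically. So $K_S$ is a clique of $H$. Cauchy–Schwarz gives
$$\Big(\sum_jw_jQ_SD_j\Big)^2\le\Big(\sum_{j\in K_S}w_j\Big)\sum_jw_j(Q_SD_j)^2\le\sum_jw_j(Q_SD_j)^2.$$
Take expectations and sum over $S$. ∎

Choose $w$ with sum $s=\alpha^*(H)$. The random law $R=s^{-1}\sum_jw_jR_j$ lies in $\mathcal P$. Applying Lemma C.2 to the indicators of points of $\mathcal Z$ gives $\mathbb E\|\hat P-R\|_1^2=O(1/s)$. Lemma C.1 now yields $\mathcal R(H)=O(1/\alpha^*(H))$.

### C.2 Upper Bound without Exposed Pairs

**Step 1: A common order.** Fix a topological order of $\bigcup_jU_j$. At least $n/d!$ copies induce the same order $v_1,\dots,v_d$ on the local nodes. Keep these copies, let $n'$ be their number, and let $\hat P$ be their empirical law.

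Let $\mathcal A'$ contain every edge from an inner node to a later outer node. It is hedge-free by Lemma 3.4. Write $\mathcal P'$ for its admissible laws.

**Step 2: Backward induction.** For $g\in[-1,1]^{\mathcal Z}$, define functions $h_t$ of the first $t$ local variables. Put $h_d=g$. Obtain $h_{t-1}$ by integrating $h_t$ against $\mu^{v_t}$ if $v_t$ is inner, and by maximizing over the value of $v_t$ if it is outer.

The maximizing choices make each outer value a measurable function of the earlier inner values. So $h_0(g)=Pg$ for some $P\in\mathcal P'$. Each map $g\mapsto h_t$ is $1$-Lipschitz in the supremum norm.

Let $\Delta_{j,t}(g)$ be $h_t-h_{t-1}$ evaluated on copy $j$. It is nonpositive when $v_t$ is outer. Telescoping gives
$$\hat Pg-\sup_{P\in\mathcal P'}Pg\le\sum_{t:\ v_t\text{ inner}}Y_t(g),\qquad Y_t(g)=\frac1{n'}\sum_j\Delta_{j,t}(g).\tag{3}$$

**Step 3: Uniform concentration.** Fix $t$ with $v_t$ inner. The nodes $\psi_j(v_t)$ are distinct. The variable $\Delta_{j,t}(g)$ depends only on variables up to $\psi_j(v_t)$ in the global order, and it has mean zero given all earlier variables. Listed in that order, the $\Delta_{j,t}(g)$ are martingale differences.

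Azuma's inequality gives
$$\mathbb P\big(|Y_t(g)-Y_t(g')|>a\|g-g'\|_\infty\big)\le2e^{-a^2/(2\sigma^2)},\qquad\sigma^2=4/n'.$$
We use the following form of Dudley's maximal inequality [17, §2.2]. A continuous process on $[-1,1]^k$ that vanishes at zero and satisfies this increment bound has $\mathbb E\sup_g|Y(g)|^2\le C_0k\sigma^2$, with $C_0$ universal.

Since $\mathcal P'$ is convex, the supremum over $g$ of the left side of (3) equals $\mathrm{dist}(\hat P,\mathcal P')$. Its second moment is therefore $O(1/n')$. Lemma C.1 gives $\mathcal R(H)=O(1/n)$.

### C.3 Lower Bounds

We use Le Cam's two-point bound. If two data laws have total variation distance at most $1/2$, every estimator has squared risk at least $\|\mu-\mu'\|_\infty^2/16$ under one of them. By Pinsker's inequality, a Kullback–Leibler divergence of at most $1/2$ suffices.

**With a hedge.** The models of §B.3 have an empty interlacing graph and give $\mathcal R(H)\gtrsim1$. The matching upper bound is trivial.

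**Without exposed pairs.** Take independent copies, and let the sign of one observed inner node have mean $0$ or $1/(2\sqrt n)$. The divergence is at most $1/4$, so $\mathcal R(H)\gtrsim1/n$.

**With an exposed pair $(u,x)$.** We construct one random effect for each clique, such that a change of $\mu$ looks exactly like a small shift of these effects.

**Step 1: The $I$-graph.** Take $n$ disjoint copies of $\mathcal G$, and write $u_j,x_j$ for the copies of $u,x$. Add a hidden root $r$ with edges to all $x_j$. For every edge $\{j,k\}$ of $H$, add $u_k\to x_j$ and $u_j\to x_k$.

A path can leave copy $j$ only at $u_j$, and it can enter only at $x_j$. As $u$ is not a descendant of $x$, a path that enters a copy never leaves it. Hence the graph is acyclic and $\mathcal A=\emptyset$ is valid, so every $\mathcal A$ is valid. The interlacing graph is $H$.

**Step 2: Inner kernels.** Let $u$ carry a sign $s$ of mean $\theta$. Since the pair is exposed, there is a path $o_1\leftrightarrow\dots\leftrightarrow o_m$ of distinct nodes in $O$, with $m\ge1$, and hidden paths from $u$ to $o_1$ and from $x$ to $o_m$.

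For $1\le i<m$, generate an independent fair sign $t_i$ at a latent witnessing $o_i\leftrightarrow o_{i+1}$. Put $t_0=s$, $t_m=1$ and
$$o_i=t_{i-1}t_i\zeta_i.$$
The $\zeta_i$ are signs drawn with independent noises. They have mean $1/2$ for $i<m$, while $\zeta_m$ has mean $\frac12\mathbf 1[x=1]$.

The product of the $o_i$ over any nonempty proper subset of indices contains an uncancelled fair sign. So, given $x$ and $s$, their density relative to fair signs is
$$1+2^{-m}\,\mathbf 1[x=1]\,s\prod_io_i.\tag{4}$$
In particular, $\prod_io_i$ has mean $2^{-m}\theta$ under $\mu$ at $x=1$.

**Step 3: Clique effects.** By duality there are weights $\kappa_K\ge0$ on the cliques of $H$ with
$$\sum_{K\ni j}\kappa_K=1\ \text{ for all }j,\qquad\sum_K\kappa_K=\alpha^*(H).$$
Equality at each vertex can be arranged by moving excess weight from $K$ to $K\setminus\{j\}$.

Let the root hold independent uniform variables $r_K$ and $r_{K,j}$, for $j\in K$, on $\mathbb R/\mathbb Z$. With $s_j$ the sign at $u_j$, put
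$$T_K=r_K+\sum_{j\in K}\mathbf 1[s_j=1]\,r_{K,j}.$$
For $a=\pm1$, let $T^{j,a}$ be the vector $(T_K)_{K\ni j}$ computed with $s_j$ replaced by $a$. Both $T^{j,1}$ and $T^{j,-1}$ are functions of the parents of $x_j$.

Given all signs, the change of variables
$$\big(r_K,(r_{K,j})_{j\in K}\big)\longmapsto\big(T_K,(T_K-s_jr_{K,j})_{j\in K}\big)$$
is an automorphism of a torus, so it preserves the uniform law. Note that $T_K-s_jr_{K,j}$ is the $K$-coordinate of $T^{j,-s_j}$. Thus
$$T=(T_K)_K,\quad T^{1,-s_1},\dots,T^{n,-s_n},\quad s_1,\dots,s_n\quad\text{are mutually independent},\tag{5}$$
and all these vectors are uniform.

**Step 4: Outer mechanisms.** Let $\gamma$ be the standard normal quantile function, extended arbitrarily at $0$. For $\delta\in[0,1]$ define
$$b_j(T)=\frac19\,\mathrm{sign}\Big(\delta+\sum_{K\ni j}\sqrt{\kappa_K}\,\gamma(T_K)\Big).$$
The sum is standard normal, so all $b_j(T)$ have the same mean. Take this mean as $\theta$. Then $\theta=\frac19\mathbb P(|N(0,1)|\le\delta)$, so $\delta/18\le\theta\le1/9$, and $\theta=0$ when $\delta=0$.

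Let $x_j=1$, given its parents, with probability
$$\frac12+\sum_{a=\pm1}\frac{a\,\big(b_j(T^{j,a})-\theta\big)}{2(1+a\theta)}.\tag{6}$$
Each summand has absolute value at most $1/8$. So (6) lies in $[1/4,3/4]$.

**Step 5: The law of the data.** By (5), the pairs $(x_j,s_j)$ are independent given $T$. Hence so are the $Z_j$.

Condition on $T$ and on $s_j=a$. In (6), the summand for $-a$ has mean zero, and the summand for $a$ involves $b_j(T)$. Therefore
$$\mathbb P(x_j=1,s_j=a\mid T)=\frac{1+a\theta}2\left(\frac12+\frac{a(b_j(T)-\theta)}{2(1+a\theta)}\right)=\frac{1+a\,b_j(T)}4.$$
Thus $x_j$ is a fair sign given $T$, and $\mathbb E[s_j\mid x_j=1,T]=b_j(T)$. By (4), the density of the signs of $Z_j$ given $T$ is
$$1+2^{-m}\,\mathbf 1[x=1]\,b_j(T)\prod_io_i.\tag{7}$$

**Step 6: Comparison.** Put $G_K=\gamma(T_K)+\delta\sqrt{\kappa_K}$. Since $\sum_{K\ni j}\kappa_K=1$,
$$b_j(T)=\tfrac19\,\mathrm{sign}\Big(\sum_{K\ni j}\sqrt{\kappa_K}\,G_K\Big).$$
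By (7), the data are obtained from $(G_K)_K$ through a kernel that does not depend on $\delta$. The $G_K$ are independent $N(\delta\sqrt{\kappa_K},1)$ variables. By data processing, the divergence between the data laws at $\delta$ and at $0$ is at most
$$\frac{\delta^2}2\sum_K\kappa_K=\frac{\delta^2\alpha^*(H)}2.$$

Take $\delta=\alpha^*(H)^{-1/2}\le1$, so that this bound equals $1/2$. By Step 2, the two kernels satisfy
$$\|\mu_\delta-\mu_0\|_\infty\ge\frac{2^{-m}\delta}{18\,|\mathcal Z|}.$$
Le Cam's bound gives $\mathcal R(H)\gtrsim1/\alpha^*(H)$. This completes the proof of Theorem 2. ∎
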